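# The Price of Loop-Free Multicast with Network Coding in Wireline and Wireless Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Node-based algorithms for minimum-cost coded multicast keep the flow to each receiver loop-free, but the union of these flows may contain cycles. We ask what is lost if the whole session must be loop-free or, more generally, must be carried out in $T$ rounds with each link transmitting once per round. For $k$ receivers and every $T$, the worst-case loss is a factor $\Theta(\sqrt k)$, the same order as the loss from not coding at all. This holds for linear costs in directed networks, and for throughput in the SINR model with power control, even when the session may be split. The wireless examples have reciprocal gains, low SINR and unequal power limits. In networks with $n$ nodes, the loss can be $n^\gamma$ even with $n^\gamma$ rounds, for a constant $\gamma>0$. Finally, for fixed $k\ge25$ and $T$, it is NP-hard to approximate the best $T$-round scheme within a factor $\sqrt k/5$.**

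## I. Introduction

With network coding, a multicast rate is achievable whenever each receiver separately has a flow of that rate [2]. Minimum-cost multicast then becomes a problem of choosing one flow per receiver, with each link charged for the largest of them [3]. Xi and Yeh [1] treat this problem jointly with power control in wireless networks. Their algorithms use the blocked node sets of Gallager [4] to keep each receiver's flow loop-free.

Different receivers have different blocked sets, so the subgraph on which the code runs may still contain cycles. On an acyclic subgraph, a node can wait for its inputs, combine them and transmit once. On a cyclic subgraph, the code may need to combine data from different time periods [2], [5]. For this reason, several protocols first select an acyclic set of links or connections [6], [7]. It is even stated in [7] that a minimum-cost subgraph has no cycles when all link costs are positive. We will see that this is not so. It is therefore natural to ask whether blocking can be extended to the whole session at modest cost.

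The closest earlier work is by Chern, Farnia and Özgür [8]. They show that acyclic subnetworks approximately suffice for unicast, multiple-access and broadcast traffic in Gaussian networks, and they give a multicast example in which every acyclic subnetwork loses a factor of two. With a single fixed subnetwork, larger losses are easy to obtain. Place $k$ receivers on a directed cycle of high capacity, each with a unit link from the source. Every acyclic subnetwork then loses a factor $k$. This loss disappears, however, when the session is split among $k$ trees. To our knowledge, no unbounded loss was known for linear costs, or for throughput when splitting is allowed.

The advantage of coding over routing equals the integrality gap of the directed Steiner tree relaxation [9]. This gap can be $\Omega(\sqrt k)$ [10], and it can be polynomial in the network size [11]. Those examples are acyclic, so loop-free coding loses nothing on them. In the other direction, the maximum flows of an $n$-node digraph are preserved within a factor $n^{o(1)}$ by an acyclic graph of almost the same size that contains several copies of each node [12].

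In this work, we determine the order of the worst-case price of loop-freedom. Our lower bounds cover schemes that make $T$ passes over the links, in an arbitrary order in each pass, with arbitrary coding and unlimited memory. For every $T$, we construct networks in which these schemes lose a factor $\sqrt k/5$. For $T=1$ the factor is $\sqrt k/2$, and in the linear-cost example loop-free coding is no cheaper than routing. We also show that a polynomial loss can persist for $n^\gamma$ rounds, and that approximating the best scheme within a small multiple of $\sqrt k$ is NP-hard. Routing alone loses only $O(\sqrt k)$, so the bounds in $k$ have the right order.

## II. Problem Formulation

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a directed graph with $n$ nodes. There is a source $s$ and a set $\mathcal W\subseteq\mathcal N\setminus\{s\}$ of $k$ receivers, all reachable from $s$. A vector $\boldsymbol F=(F_e)$ of link flows *supports* rate $r$ if, for each $w\in\mathcal W$, there is an $s$–$w$ flow $\boldsymbol f(w)\le\boldsymbol F$ of value $r$. The session is *loop-free* if the links used by all these flows together form an acyclic graph.

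A *transmission* is a pair $(e,\tau)$ consisting of a link $e$ and a round $\tau\in\{1,\dots,T\}$. A *$T$-round schedule* is a linear order of the transmissions in which earlier rounds come first. The order within a round is arbitrary and may change from round to round. A *causal path* is an increasing sequence of transmissions whose links form a walk.

Give each transmission a size $x_e^\tau\ge0$, and put $F_e=\sum_\tau x_e^\tau$. A *causal flow* of value $r$ from $u$ to $v$ assigns nonnegative weights of total $r$ to causal $u$–$v$ paths, with total weight at most $x_e^\tau$ on each transmission. A *$T$-round scheme* of rate $r$ is a schedule and a set of sizes that admit, for each $w\in\mathcal W$ separately, a causal flow of value $r$ from $s$ to $w$.

Replacing each node by the chain of its successive states turns a schedule into an acyclic network. By [2], the definition therefore captures exactly the rates of block codes, linear or not, in which each transmission depends only on what its sender already knows. A loop-free session is a one-round scheme, as is a flow-acyclic solution in the sense of [5].

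We measure performance in two ways. With *linear costs* $c_e\ge0$, let $Z^*$ be the least value of $\sum_e c_eF_e$ over vectors supporting rate 1. Let $Z_T$ be the least cost of a $T$-round scheme of rate 1, and let $Z_{\rm tree}$ be the least cost of a directed tree from $s$ reaching $\mathcal W$. Then
$$Z^*\le Z_T\le Z_1\le Z_{\rm tree}.$$

In the *wireless model* of [1], node $i$ chooses powers $P_{ij}\ge0$ with $\sum_jP_{ij}\le\bar P_i$. Given path gains $G_{ij}$ and noise powers $N_j$,
$$SINR_{ij}=\frac{G_{ij}P_{ij}}{G_{ij}\sum_{l\ne j}P_{il}+\sum_{u\ne i}G_{uj}\sum_lP_{ul}+N_j}.$$
Links are point-to-point, and $\boldsymbol F$ is *feasible* if some choice of powers gives $F_{ij}\le\ln(1+SINR_{ij})$ on every link. This capacity function is the example given in [1]. We do not impose the further convexity condition used there for the convergence analysis.

Let $R^*$ be the largest rate supported by a feasible vector. Let $R_T$ be the supremum of the total rate of finitely many $T$-round schemes, each with its own schedule, whose summed link flows are feasible. We call a wireless network *reciprocal* if every ordered pair of distinct nodes is a link, $G_{ij}=G_{ji}>0$, and all noise powers equal 1.

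## III. Routing and Many-Round Guarantees

We first record two upper bounds against which the constructions will be measured. We claim no novelty for them. The first analyzes the two-level greedy method of [13] against the coded optimum and uses the duality argument of [9]. The second is the time expansion of [2].

*Theorem 1:* In every network:

(a) $Z_{\rm tree}\le2\sqrt{2k}\,Z^*$, and a tree meeting this bound can be found in polynomial time. Routing over trees gives $R_1\ge R^*/(2\sqrt{2k})$.

(b) If $T>n$, then $(1-n/T)Z_T\le Z^*$ and $R_T\ge(1-n/T)R^*$.

*Proof:* (a) Discard nodes not reachable from $s$, and let $d$ denote distance under the costs $c$. For a set $U$ of $j\ge1$ receivers, let
$$\rho=\min_{v\in\mathcal N,\ \emptyset\ne S\subseteq U}\frac{d(s,v)+\sum_{w\in S}d(v,w)}{|S|}.$$
We claim that $\rho\le Z^*\sqrt{2/j}$. We may assume $\rho>0$ and scale the costs so that $\rho=1$. Put $\alpha_w(v)=(1-d(v,w))_+$. The definition of $\rho$ gives $\sum_{w\in U}\alpha_w(v)\le d(s,v)$. With $B=\sqrt{2j}$, define
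$$g(v)=(B-d(s,v))_+,\qquad \pi_w(v)=(1-\alpha_w(v)^2)\,g(v).$$
Then $\pi_w(s)=B$ and $\pi_w(w)=0$. On a link $e=(u,v)$ we have $g(u)-g(v)\le c_e$ and $\alpha_w(v)-\alpha_w(u)\le c_e$. Hence
$$\begin{aligned}\pi_w(u)-\pi_w(v)&=(1-\alpha_w(u)^2)(g(u)-g(v))+(\alpha_w(v)^2-\alpha_w(u)^2)g(v)\\&\le c_e\,(1+2\alpha_w(v)g(v)).\end{aligned}$$
Multiply by the optimal flows $f_e(w)\le F_e$, and sum over $e$ and $w\in U$. Since $2d(s,v)g(v)\le B^2/2=j$, we obtain $jB\le2jZ^*$. This proves the claim.

Starting from $U=\mathcal W$, repeatedly buy the paths that attain $\rho$ and remove $S$ from $U$. For each $v$, the best $S$ is found by sorting the distances $d(v,w)$. The total cost is at most $Z^*\sum_{j=1}^k\sqrt{2/j}\le2\sqrt{2k}\,Z^*$.

Now let a feasible $\boldsymbol F$ support rate $r$. By linear programming duality, the largest fractional packing of trees within $\boldsymbol F$ equals the minimum of $\sum_ec_eF_e$ over costs with $Z_{\rm tree}\ge1$. By the bound just proved, this minimum is at least $r/(2\sqrt{2k})$.

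(b) Take $x_e^\tau=F_e/T$ and decompose each flow into simple paths, discarding cycles. Launch a fraction $1/T$ of each path in each of the rounds $1,\dots,T-n$, and advance it one link per round. Transmission $(e,\tau)$ then carries at most $f_e(w)/T$ for receiver $w$. ∎

## IV. Worst-Case Networks

We build the networks in stages. A *junction* contains a costly link that many flows can share, although only one of them can cross the junction within a given round. A *course* forces each flow through many junctions, so that extra rounds do not help. A *placement* assembles courses into a single-source multicast network. We then realize this network in the wireless model.

### A. Junctions

A *junction* with $m\ge2$ ports is a digraph with distinct entrance nodes $a_1,\dots,a_m$ and exit nodes $b_1,\dots,b_m$, and one distinguished link, the *toll*. A *passage* at port $i$ is a walk from $a_i$ to $b_i$. We require every port to have a passage. The junction is

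- *exclusive* if every passage uses the toll and, for every linear order of the links, at most one port has a passage whose links occur in increasing order;
- *open* if one passage can be chosen at each port so that their union is acyclic.

Our basic junction is patterned on the cyclic examples of [2], [5]. The *ring* is the directed cycle
$$a_1\to b_2\to a_2\to b_3\to\cdots\to a_m\to b_1\to a_1.$$
Write $\sigma_i=(a_i,b_{i+1})$, with indices modulo $m$, and let $\sigma_1$ be the toll. A passage at port $i$ begins with $\sigma_i$ and uses all of $\sigma_1,\dots,\sigma_m$. It can be increasing only if $\sigma_i$ is the earliest of these links. Hence the ring is exclusive.

### B. Courses

A *course* with $K$ terminals consists of disjoint copies of a junction, nodes $p_t,q_t$ for $1\le t\le K$, and connecting links. Each connecting link goes from some $p_t$ to an entrance, from an exit to an entrance, or from an exit to some $q_t$. Contracting the junctions must leave an acyclic graph. Each port of each junction is *owned* by one terminal.

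A *visit* is a maximal part of a walk inside one junction. The course has *depth* $L$ and *load* $\lambda$ if the following hold.

(C1) Every walk from $p_t$ to $q_t$ has at least $L$ visits that are passages at ports owned by $t$.

(C2) For some integer $h$, each terminal $t$ has $h$ paths from $p_t$ to $q_t$, called *routes*, which visit pairwise disjoint sets of junctions and whose visits are all passages. The number of junctions is $\lambda h$.

Given $T\le L$, we assign cost $1/(L-T+1)$ to each toll and cost 0 to all other links of the course.

*Lemma 1:* Suppose the junction is exclusive. If one $T$-round schedule and one set of sizes admit a causal flow of value $r_t$ from $p_t$ to $q_t$ for each $t$, then $\sum_tr_t\le\sum_ec_eF_e$.

*Proof:* Call a visit of a causal $p_t$–$q_t$ path *good* if it is a passage at a port owned by $t$ and lies within one round. The round changes at most $T-1$ times along the path. By (C1), the path has at least $L-T+1$ good visits. The total weight of good visits is therefore at least $(L-T+1)\sum_tr_t$.

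Fix a junction, with toll $e$, and a round $\tau$. By exclusivity, all good visits to this junction in this round occur at a single port. They therefore belong to a single flow, that of the port's owner. All of them use $(e,\tau)$, so their total weight is at most $x_e^\tau$. Summing over junctions and rounds proves the lemma. ∎

We use three courses.

*Course 1.* Take one junction with $K$ ports, and links $(p_t,a_t)$ and $(b_t,q_t)$. Terminal $t$ owns port $t$. Here $L=\lambda=1$.

*Course 2.* This course achieves any depth $L$ without increasing the number of terminals. Take a $K$-port junction for each pair $(\ell,\boldsymbol z)$ with $1\le\ell\le3L$ and $\boldsymbol z\in\{1,\dots,2L\}^K$. Terminal $t$ owns port $t$ of every junction. A link of *color* $t$ joins exit $t$ of $(\ell,\boldsymbol z)$ to entrance $t$ of $(\ell+1,\boldsymbol z+\boldsymbol e_t)$ whenever both junctions exist, where $\boldsymbol e_t$ is the $t$th unit vector.

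Define the *$t$-score* of a junction to be $2z_t-\ell$. Join $p_t$ to entrance $t$ of every junction with $t$-score 0. Join exit $t$ of every junction with $t$-score $L-1$ to $q_t$. These links also have color $t$.

A link between junctions raises the $t$-score by 1 if its color is $t$, and lowers it by 1 otherwise. Suppose a $p_t$–$q_t$ walk uses $J$ such links, of which $J'$ have colors other than $t$. Then $J-2J'=L-1$. The walk has $J+1$ visits, and at most $2J'$ of them are adjacent to a link of another color. At least $J+1-2J'=L$ visits are thus passages at port $t$, which proves (C1).

For (C2), start at any junction with $z_t=i$ and $\ell=2i$, where $1\le i\le L$, and follow color $t$ through $L$ junctions. The $t$-score of a junction on such a route gives its position on the route, and hence determines the starting junction. These $h=L(2L)^{K-1}$ routes therefore share no junction, and
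$$\lambda=3L(2L)^K/h=6L.\tag{1}$$

*Course 3.* This course has size polynomial in $m$ and $L$. It obtains unique paths from directions in convex position, as in [14]. Let $M=Lm^2$ and $\boldsymbol v_i=(i,i^2)$ for $1\le i\le m$. Take an $m$-port junction for each $(\ell,\boldsymbol z)\in\{1,\dots,L\}\times\mathbb Z_M^2$. For $\ell<L$, a link of color $i$ joins exit $i$ of $(\ell,\boldsymbol z)$ to entrance $i$ of $(\ell+1,\boldsymbol z+\boldsymbol v_i)$.

There are $K=mM^2$ terminals $t=(\boldsymbol z,i)$. Terminal $t$ owns port $i$ of the junctions $(\ell,\boldsymbol z+(\ell-1)\boldsymbol v_i)$ for $1\le\ell\le L$. We join $p_t$ to the entrance of the first of these ports, and the exit of the last to $q_t$.

Suppose a $p_t$–$q_t$ walk uses colors $i_1,\dots,i_{L-1}$ between junctions. Then $\sum_j\boldsymbol v_{i_j}\equiv(L-1)\boldsymbol v_i\pmod M$. All coordinates on both sides lie in $[0,M)$, so equality holds over the integers. It follows that $\sum_j(i_j-i)^2=0$, which proves (C1). Condition (C2) holds with $h=1$ and
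$$\lambda=LM^2=LK/m.\tag{2}$$

### C. The Multicast Network

A *placement* consists of a finite set $\mathcal A$, a set of pairs in $\mathcal A\times\mathcal W$ called *direct*, and a partition of the other pairs into *groups* of size $K$. In each group $(A_1,w_1),\dots,(A_K,w_K)$, the pair $(A_i,w_j)$ must be direct whenever $i\ne j$. In particular, the receivers in a group are distinct. Let $\mu$ be the fraction of pairs that are direct. In coded caching, such structures are known as placement delivery arrays [15].

For $2\le K\le k$, the *subset placement* of [10], [16] takes $\mathcal A$ to be the $(K-1)$-subsets of $\mathcal W$, with $(A,w)$ direct when $w\in A$. Each $K$-subset $S$ gives the group $\{(S\setminus\{w\},w):w\in S\}$. Here $\mu=(K-1)/k$.

Given a placement and a course with $K$ terminals, form a network as follows.

1. For each $A\in\mathcal A$, add a node $A$ and a link $(s,A)$. Its cost is the number of direct pairs containing $A$.
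2. For each direct pair $(A,w)$, add a link $(A,w)$ of cost 0.
3. For each group, add a copy of the course, with links $(A_i,p_i)$ and $(q_i,w_i)$ of cost 0.

Let $\bar F_e$ be $1/|\mathcal A|$ on links leaving $s$, $1/(h|\mathcal A|)$ on tolls, and 1 on all other links. There are $(1-\mu)k|\mathcal A|/K$ groups, so the cost of $\bar{\boldsymbol F}$ is
$$Z=k\left(\mu+\frac{(1-\mu)\lambda}{K(L-T+1)}\right).\tag{3}$$

*Lemma 2:* The vector $\bar{\boldsymbol F}$ supports rate 1. If the junction is open, it does so with a loop-free session. If the junction is exclusive, then for every $T$-round schedule and set of sizes, any causal flows of values $r_w$ from $s$ to the receivers satisfy
$$\sum_{w\in\mathcal W}r_w\le\sum_ec_eF_e.\tag{4}$$
In that case $Z_T\ge k$.

*Proof:* Send $1/|\mathcal A|$ units to $w$ through each $A$. If $(A,w)$ is direct, use the link $(A,w)$. Otherwise, divide this amount equally among the $h$ routes of the corresponding terminal in the course of its group. The result is a unit flow within $\bar{\boldsymbol F}$. If the junction is open, use the chosen passages throughout. The union of the flows is then acyclic, both inside each junction and after the junctions are contracted.

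To prove (4), classify each causal path to $w$ by its first link $(s,A)$. For a direct pair $(A,w)$, these paths have total weight at most $F_{sA}$. Summing over direct pairs gives at most the cost incurred on the links leaving $s$.

If $(A,w)$ is not direct, the path crosses exactly one course, from some $p_i$ to some $q_j$, where $A=A_i$ and $w=w_j$. The definition of a placement forces $i=j$. By Lemma 1, the total weight of such paths through a course, over all receivers, is at most the cost incurred in that course. Adding the two bounds gives (4). ∎

### D. Wireless Realization

A relay with a small power limit allows reciprocal channels to imitate a one-way link.

*Lemma 3:* Given a network from Section IV-C and a rational $\varepsilon\in(0,1)$, one can construct in polynomial time a number $\eta>0$ and a reciprocal wireless network with $|\mathcal N|+|\mathcal E|$ nodes and the same receivers, such that:

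(a) $R^*\ge\eta/(1+2\varepsilon)$. If the junction is open, then also $R_1\ge\eta/(1+2\varepsilon)$.

(b) If the junction is exclusive, then $R_T\le\eta(Z/k+\varepsilon)$, even if time-sharing among power vectors is allowed.

*Proof:* Add a relay $y_e$ for each link $e=(u,v)$. Let $n'$ be the resulting number of nodes, and put $\Lambda=n'^3/\varepsilon$ and $\eta=\varepsilon/(n'\Lambda)$. Original nodes have power limit $\Lambda$, and relays have power limit 1. The symmetric gains are
$$G_{uy_e}=\eta\bar F_e\,n'/\Lambda,\qquad G_{y_ev}=\eta\bar F_e.$$
All other gains, including self-gains, equal $\eta/\Lambda^2$. Every gain is at most $\eta$, so the interference on any link is at most $n'\eta\Lambda=\varepsilon$.

(a) Put power $\Lambda/n'$ on each link $(u,y_e)$ and power 1 on each link $(y_e,v)$. Both links have received power $\eta\bar F_e$. Since $\ln(1+x)\ge x/(1+x)$ and $\eta\bar F_e\le\varepsilon$, both have capacity at least $\eta\bar F_e/(1+2\varepsilon)$. Now scale the flows of Lemma 2. Subdividing links preserves loop-freedom.

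(b) Every feasible vector satisfies $F_{ij}\le G_{ij}\bar P_i$, and so does every convex combination of feasible vectors. In particular, $F_{y_ev}\le\eta\bar F_e$. Call a link *stray* unless it is $(u,y_e)$, $(y_e,v)$ or $(v,y_e)$ for some $e=(u,v)$. Each stray link carries at most $\eta n'/\Lambda$, so together they carry at most $\varepsilon\eta$.

Consider one $T$-round scheme, with rate $r$ and total flow $\xi$ on stray links. Discard the causal paths that use stray links. Each receiver retains value at least $r-\xi$. A remaining path consists of pieces $u\to y_e\to v$ and $v\to y_e\to v$. Delete the pieces of the second kind. Replace each piece of the first kind by a transmission on $e$ at the time of its transmission on $(y_e,v)$.

This gives causal flows in the original network, where each link $e$ inherits the schedule and sizes of $(y_e,v)$. By (4),
$$k(r-\xi)\le\sum_{e=(u,v)}c_eF_{y_ev}.$$
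Summing over schemes of total rate $R$ gives $k(R-\varepsilon\eta)\le\eta Z$. ∎

### E. The Price of Loop-Freedom

Using rings as junctions, we obtain the main result.

*Theorem 2:* For every $k\ge2$ and $T\ge1$, there is a network with $k$ receivers and linear costs, and a reciprocal wireless network with $k$ receivers, for which respectively
$$\frac{Z_T}{Z^*}\ge\frac{\sqrt k}{5}\qquad\text{and}\qquad\frac{R^*}{R_T}\ge\frac{\sqrt k}{5}.$$
For $T=1$, the constant 5 can be replaced by 2. With Theorem 1, both worst-case ratios are therefore $\Theta(\sqrt k)$, uniformly in $T$.

*Proof:* Use the subset placement. For $T=1$, take Course 1 with $K=\lceil\sqrt k\rceil$. By (3),
$$\frac Zk\le\frac{K-1}k+\frac1K<\frac2{\sqrt k}.\tag{5}$$
For general $T$, the claim is trivial when $k<25$. For $k\ge25$, take Course 2 with $L=25T$ and $K=\lceil5\sqrt k/2\rceil\le k$. By (1) and (3),
$$\frac Zk\le\frac{K-1}k+\frac{150T}{K(24T+1)}<\frac5{2\sqrt k}+\frac{25}{4K}\le\frac5{\sqrt k}.\tag{6}$$
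Lemma 2 gives $Z^*\le Z$ and $Z_T\ge k$, and Theorem 1 then shows that $Z^*>0$. Since (5) and (6) are strict, Lemma 3 with small $\varepsilon$ gives the wireless bounds. ∎

In the network for $T=1$, a tree can buy one link $(s,A)$ at cost $K-1$ and reach each of the other $k-K+1$ receivers through one toll. Thus $Z_1=Z_{\rm tree}=k$, and the entire advantage of coding depends on cycles.

For $k=K=2$, this network has $Z=3/2$ and $Z_1=2$. The gap survives when a small positive amount is added to every link cost. Hence positive costs do not make a minimum-cost subgraph acyclic.

Course 2 is exponentially large in $K$. To obtain a bound in terms of the network size, we use a theorem of Alon, Moitra and Sudakov [17, Theorem 2.6]: *there is $\delta>0$ such that, for infinitely many $\nu$, some graph on $\nu$ vertices has at most $\nu^{2-\delta}$ non-edges, and its edges can be partitioned into at most $\nu^{2-\delta}$ induced matchings.* The passage from such graphs to placements follows [18].

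*Theorem 3:* There is a constant $\gamma>0$ for which there are arbitrarily large $n$-node networks with linear costs satisfying $Z_T/Z^*\ge n^\gamma$ for all $T\le n^\gamma$. The same holds for $R^*/R_T$ in reciprocal wireless networks.

*Proof:* Take one of the graphs above and put $m=\lfloor\nu^{\delta/8}\rfloor$. Use Course 3 with rings, $T=m$ and $L=2m$, so that $K=4m^7$.

Let $\mathcal A$ and $\mathcal W$ be disjoint sets of $\lfloor\nu/2\rfloor$ vertices. In each matching, divide the edges between $\mathcal A$ and $\mathcal W$ into groups of $K$, leaving fewer than $K$ over. Declare the leftover edges and the non-edges direct. This is a placement because the matchings are induced. At most $K\nu^{2-\delta}$ pairs are direct, so $\mu=O(1/m)$.

By (2) and (3), $Z/k=O(1/m)$. Lemma 2, and Lemma 3 with $\varepsilon=1/m$, give ratios $\Omega(m)$ for $m$ rounds, and hence also for fewer rounds. Both networks have size polynomial in $\nu$, and therefore polynomial in $m$. ∎

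### F. Hardness of Approximation

With linear costs, $Z^*$ is the value of a linear program. For fixed $k$, $Z_{\rm tree}$ can be computed in polynomial time by dynamic programming [19]. The intermediate quantity $Z_T$ is much harder. We say that an algorithm *approximates* $Z_T$ or $R_T$ within a factor $\beta$ if it returns a value in $[Z_T,\beta Z_T]$ or $[R_T/\beta,R_T]$, respectively.

*Theorem 4:* Fix $k$ and $T$. It is NP-hard to approximate $Z_T$, or $R_T$ in reciprocal wireless networks, within

- a factor $\sqrt k/5$, if $k\ge25$;
- a factor $\sqrt k/2$, if $k\ge4$ and $T=1$;
- any fixed factor less than $4/3$, if $k=2$ and $T=1$.

*Proof:* Given a digraph $D$ with distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are node-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [20]. We may assume that each path exists separately. Split every node into a link, taking $s_i$ to be the tail of its link and $t_i$ the head of its link. Yes-instances then have node-disjoint paths, while no-instances do not even have link-disjoint walks.

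We construct an $m$-port junction that is open for yes-instances and exclusive for no-instances. The device of placing copies of $D$ at the crossings of a triangular grid comes from [21]. Put a copy $D_{ij}$ at the point in row $i$ and column $j$, for $1\le i<j\le m$. Add a toll $(u,v)$ and the following chains of links:
$$\text{row }i:\quad a_i\to D_{i,i+1}\to\cdots\to D_{i,m}\to u,$$
$$\text{column }j:\quad v\to D_{1,j}\to\cdots\to D_{j-1,j}\to b_j.$$
Rows enter each copy at $s_1$ and leave at $t_1$. Columns enter at $s_2$ and leave at $t_2$. Row $m$ and column 1 are single links. Row $i$, the toll and column $i$ together give a passage at port $i$.

In a yes-instance, route the rows and columns disjointly inside every copy. The rows then meet only at $u$, the columns meet only at $v$, and no row meets a column. The junction is open.

Now consider a no-instance. Without using the toll, a walk moves between copies only rightward or downward. A walk from $a_i$ thus cannot reach $b_i$ without the toll. Suppose that, in some order of the links, ports $i<i'$ both have increasing passages. Let $P$ be the part of the first passage before the toll, and let $Q$ be the part of the second after the toll. All links of $P$ precede the toll and all links of $Q$ follow it, so $P$ and $Q$ are link-disjoint.

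Regard $a_i$ as the point $(i,i)$ and $b_{i'}$ as the point $(i',i')$. Then $P$ is a monotone lattice path from $(i,i)$ that leaves the grid on the right, and we extend it rightward. Likewise, $Q$ enters from the top and ends at $(i',i')$, and we extend it upward. Apart from these two endpoints, every point of either path has column number greater than row number.

For $2i\le\theta\le2i'$, let $\Delta(\theta)$ be the column of $P$ minus the column of $Q$ on the antidiagonal where row and column sum to $\theta$. Then $\Delta(2i)<0<\Delta(2i')$, and $\Delta$ changes by at most 1 per step. Let $\theta+1$ be the first index at which $\Delta$ is positive. Then $\Delta(\theta)=0$, so the paths share a point. This point holds a copy of $D$, because neither extension meets the other path.

Path $P$ leaves this copy along its row, and $Q$ leaves along its column. If $\Delta(\theta-1)=0$, both would have entered by the same link. Hence $\Delta(\theta-1)=-1$, so $P$ enters along the row and $Q$ along the column. The copy therefore contains link-disjoint walks from $s_1$ to $t_1$ and from $s_2$ to $t_2$, a contradiction. The junction is exclusive.

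Use this junction, with $m=K$, in the networks of Theorem 2. For fixed $k$ and $T$, they contain a bounded number of copies of $D$. By Lemma 2, yes-instances have a loop-free session of cost at most $Z$, while no-instances have $Z_T\ge k$. The stated factors follow from (6), (5) and the value $Z=3/2$ for $k=2$. Lemma 3, with a sufficiently small fixed $\varepsilon$, transfers each gap to $R_T$. ∎

## V. Conclusion

Keeping each receiver's flow loop-free costs nothing. Keeping the whole session loop-free can cost a factor $\Theta(\sqrt k)$, and no number of rounds depending only on $k$ changes this order. Unless P = NP, an efficient algorithm also cannot guarantee to come within a factor $o(\sqrt k)$ of the best loop-free session, so for linear costs greedy routing already has the best possible order of guarantee.

Our lower bounds concern the number of rounds. They do not cover schedules in which each link transmits a bounded number of times at arbitrary moments. In the ring-based networks above, processing the rings in topological order and going around each one twice costs at most $2Z$. We do not know whether a bounded number of transmissions per link always gives a constant-factor guarantee.
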